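# Instance-Optimal PAC Statistical Model Checking for Markov Decision Processes and Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unbounded reachability in a stochastic game can be analysed by simulation alone, given a lower bound on the positive transition probabilities. We determine how many simulation steps this takes on each individual game, including the constant factor. To a game and a precision $\varepsilon$ we assign a number $H(\varepsilon)$. As the error probability $\delta$ tends to zero, a single black box algorithm uses $(1+o(1))H(\varepsilon)\ln(1/\delta)$ steps, uniformly in $\varepsilon$. No sound algorithm uses fewer, even if it was designed for that game. We also express $C=\lim_{\varepsilon\to0}\varepsilon^2H(\varepsilon)$ through the optimal strategies of the players. An anytime variant reaches precision $\varepsilon$ after $(C+o(1))\varepsilon^{-2}\ln\ln(1/\varepsilon)$ steps, which is optimal on almost every game.

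## 1 Introduction

**Statistical model checking (SMC)** turns simulations of a system into an interval for the probability of a property. The interval is probably approximately correct (PAC) if it has width at most $\varepsilon$ and is wrong with probability at most $\delta$. Ashok, Křetínský and Weininger [AKW19] obtained such intervals for unbounded reachability in Markov decision processes (MDP) and turn-based stochastic games (SG). Their algorithm simulates from the initial state and knows only a lower bound $p$ on the positive transition probabilities.

They give two guarantees. Firstly, the interval is probably correct whenever the algorithm is interrupted, although nothing is promised about its width. Secondly, a variant of the algorithm reaches any precision if its simulation phases are long enough. That proof asks for more than $\varepsilon^{-2}p^{-2|S|r}$ samples per action, where $S$ is the state space and $r$ is an unrolling depth. Neither guarantee says how much simulation a given game requires.

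**Our contribution** is to replace both guarantees by optimal ones, under the same assumptions.

1. *Given precision* (Theorem 1). On every game, our algorithm is within a factor $1+o(1)$ of the best sound algorithm for that game as $\delta\to0$, apart from trivial cases in which it takes $o(\ln(1/\delta))$ steps. This holds uniformly in $\varepsilon$. End components and ties between optimal actions are allowed.
2. *Anytime use* (Theorem 2). For fixed $\delta$, we obtain the optimal speed of convergence, again with its constant.
3. *The constants* (Theorem 3). For small $\varepsilon$ they are given by a convex program, or by a max-min cut problem if the value is $0$ or $1$.

The algorithm has two ingredients. One likelihood test on the whole model replaces the intervals for single transitions and the detection of end components. A short pilot simulation then selects the way of playing and restarting that makes this test conclusive soonest.

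Soundness holds for all parameters, whereas optimality is asymptotic. The lower-order terms depend on the game and include the time needed to discover its graph. We count simulation steps only: the computations between them are effective, but we do not claim that they are efficient.

### Related work

The assumption on $p$ was used for MDP in [BCC+14] and for Markov chains in [DHKP16]. The statistics of [AKW19] were sharpened in [MWW24]. The closest work on SMC is [KMWW26], which gives anytime-valid bounds for MDP with a known graph and proves termination under fair sampling. It also formulates a joint likelihood test of the kind we use, but passes to separate tests for each action for the sake of tractability. Sample bounds for games are given in [ACK26], in terms of a known bound on the expected conditional distance, and in [HP26], for concurrent games with a known graph. To our knowledge, no earlier algorithm for this problem matches a lower bound on each input.

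Our method belongs to *sequential design of experiments* [Che59]. Using a pilot sample to choose the experiment goes back to [KS63], and using it as the numerator of a likelihood ratio is the idea of [WRB20]. For bandits, exact constants as $\delta\to0$ are known for one correct answer [GK16], for several [DK19] and for infinitely many [PBC25]. The different costs of bounding an extremum from above and from below appear in [KKG18]. For communicating discounted MDP, [AGP21] describes the feasible sampling frequencies by flow constraints, and [RP25] gives instance-dependent bounds for evaluating given policies, without an exact constant. Variance-optimal sampling for one policy is studied in [MHN22]. Here the state space and graph are unknown, the value is discontinuous when the graph changes and not differentiable at ties, and the guarantee is uniform in $\varepsilon$. The iterated logarithm in anytime bounds is classical [Far64, DR67].

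## 2 Preliminaries

### 2.1 Stochastic games

**Definition 1 (SG).** A game $G$ has a finite set $S$ of states, each owned by Maximizer or Minimizer, an initial state $s_0$, and a finite non-empty set of actions in each state. Each state-action *pair* $z$ has a successor distribution $P(z)=P(z,\cdot)$. We write $Z$ for the set of pairs and $E=\{(z,s):P(z,s)>0\}$ for the set of *transitions*.

An MDP is a game in which one player owns all states. We assume that all states are reachable from $s_0$. A number $p>0$ is fixed throughout, and $G$ is *admissible* if $P\ge p$ on $E$.

**Definition 2 (Black box).** The algorithm knows $s_0$ and $p$. For each state it visits, it sees the name, the owner, the actions, and whether the state is a goal. In one *step* it may first restart from $s_0$. It then picks an action in the current state, whoever owns it, and observes a sampled successor.

### 2.2 Reachability objective

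Fix a set $\mathsf{Goal}\subseteq S\setminus\{s_0\}$. By a strategy we mean a pure memoryless one. For strategies $\sigma$ of Maximizer and $\tau$ of Minimizer, $V^{\sigma,\tau}(s)$ is the probability of reaching $\mathsf{Goal}$ from $s$. The value is
$$V(s)=\max_\sigma\min_\tau V^{\sigma,\tau}(s)=\min_\tau\max_\sigma V^{\sigma,\tau}(s).$$
Each player has a strategy that is optimal from all states at once, and every strategy has a response that is best from all states at once [LL69, Con92]. We use *optimal* and *best response* in this sense.

### 2.3 Sound algorithms

An algorithm may announce an interval after any step. It is *$\delta$-sound* if, on every admissible game, with probability at least $1-\delta$ all its intervals contain $V(s_0)$. We write $T_\varepsilon$ for the number of steps until the first interval of width at most $\varepsilon$.

## 3 Algorithm

The proofs for this section and the next are in the Appendix.

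### 3.1 Completing the partial model

Let $F\subseteq E$ be the set of transitions observed so far. We add two absorbing states to the states seen so far: a goal $\top$ and a non-goal $\bot$. A *completion* $Q$ of $F$ gives each pair $z$ at a seen state a distribution on $\{s:(z,s)\in F\}\cup\{\top,\bot\}$ such that
$$Q\ge p\ \text{ on }F,\qquad Q(z,\top),\,Q(z,\bot)\in\{0\}\cup[p,1].$$
A transition to $\top$ or $\bot$ is a *leak*. Every completion is an admissible game, and $v(Q)$ denotes its value at $s_0$.

Let $P^\top_F$ and $P^\bot_F$ arise from $P$ by redirecting all unobserved transitions to $\top$ and to $\bot$, respectively. Both are completions that agree with $P$ on $F$. They declare a play won, respectively lost, if it leaves $F$ before reaching a goal. Hence
$$v(P_F^\bot)\le V(s_0)\le v(P_F^\top).\tag{1}$$

We write $\mathcal Q$ for the set of completions of $E$. It contains $P$. It is a finite union of disjoint compact polytopes, on each of which the graph is constant, so $v$ is continuous on $\mathcal Q$.

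### 3.2 Safe bounds from likelihood tests

A *test* can be opened at any time. It has a tolerance $\delta'$ and a *reference* $\tilde P$, consisting of successor frequencies observed earlier (all zero for a pair without data). Let $N(z,s)$ count the transitions since the opening. A completion $Q$ *passes* if
$$\prod_{z,s}Q(z,s)^{N(z,s)}\ \ge\ \delta'\prod_{z,s}\tilde P(z,s)^{N(z,s)}.$$
The procedure $\mathsf{BOUNDS}$ returns the smallest interval containing $v(Q)$ for all completions of $F$ that pass all open tests. If there is no such completion, it returns $[0,0]$.

**Lemma 1 ($\mathsf{BOUNDS}$ is sound).** If the tolerances of all tests sum to at most $\delta$, then announcing $\mathsf{BOUNDS}$ after every step is $\delta$-sound, however actions and restarts are chosen.

*Example 1.* In the game $G_{k,q}$, Maximizer has $k$ actions in $s_0$. Each leads to a goal with probability $q$, to a sink with probability $q$, and otherwise back to $s_0$. The value is $1/2$. A completion in which the sink leaks only to $\top$ can have value $1$. Each observed loop in the sink multiplies its likelihood by at most $1-p$, so about $\ln\delta'/\ln(1-p)$ loops refute it. The end component rule of [AKW19] thus appears as a special case of the test. ◁

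### 3.3 The hardness of a game

A state other than $s_0$ can be left at most as often as it is entered. The frequencies with which pairs can be sampled in the long run therefore form the polytope
$$W=\Big\{w\text{ a distribution on }Z:\ \sum_a w(s,a)\le\sum_z w(z)P(z,s)\ \text{ for all }s\ne s_0\Big\}.$$
Let $W_+$ be the set of its strictly positive members. For a weight vector $w$ and $x>0$, put
$$D_w(Q)=\sum_z w(z)\,\mathrm{KL}\big(P(z)\,\|\,Q(z)\big),$$
$$\Omega(w,x)=\max\{v(Q)-v(Q'):\ Q,Q'\in\mathcal Q,\ D_w(Q)\le x,\ D_w(Q')\le x\},$$
where $\mathrm{KL}$ is the Kullback–Leibler divergence. Thus $D_w(Q)$ is the evidence against $Q$ gained per step, and $\Omega$ is the spread of the values of the completions that are slow to refute.

**Definition 3 (Hardness).** For $\varepsilon\in(0,1)$,
$$H(\varepsilon)=\inf\{u>0:\ \Omega(w,1/u)\le\varepsilon\ \text{ for some }w\in W_+\}.$$

The function $H$ is non-increasing, and it is finite because $v$ is continuous. Since $D_w\le\ln(1/p)$ on $\mathcal Q$, either $H(\varepsilon)=0$ or $H(\varepsilon)\ge1/\ln(1/p)$. The first case is the trivial one in which seeing every transition once already determines the value up to $\varepsilon$.

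**Lemma 2 (Two scales).** The limit $C=\lim_{\varepsilon\to0}\varepsilon^2H(\varepsilon)$ exists and is finite. If $C=0$, then $H$ is bounded.

### 3.4 Guidance and optimality

A *plan* $\xi=(\pi,g)$ starts in $s_0$ and plays $a$ in $s$ with probability $\pi(s,a)$. On arriving in $s\ne s_0$, it goes on with probability $g(s)$ and otherwise restarts. The *uniform plan* has uniform $\pi$ and $g=1/2$. The finite set $\Xi_b$ consists of the uniform plan and all plans in which every $\pi(s,a)$, $g(s)$ and $1-g(s)$ is a positive multiple of $1/b$. We write $w^\xi$ for the stationary frequencies of the pairs under $\xi$.

Given a reference $\tilde P$, the *predicted width* $\tilde\Omega(\xi,x)$ is defined like $\Omega(w^\xi,x)$, with $F$ in place of $E$ and with $\tilde P$ in place of $P$, both in the divergence and in $w^\xi$. An empty maximum is $0$. If $\tilde P$ has no data for some pair at a seen state, we put $\tilde\Omega=\infty$.

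**Algorithm 1** (precision $\varepsilon$, tolerance $\delta$). Announce $\mathsf{BOUNDS}$ after every step, and stop once its width is at most $\varepsilon$. Let $i_0=\lfloor\log_2\varepsilon^{-2}\rfloor$. For $i=0,1,2,\dots$:

1. Set $\delta_i=\delta\,(2^{-i}+2^{-|i-i_0|})/5$.
2. Set $u=2^i$, $\Lambda=\ln(1/\delta_i)$ and $b=2+\lceil\ln(1+\Lambda)\rceil$.
3. *Pilot block.* Run the uniform plan for $\lceil u\sqrt\Lambda\rceil$ steps. Let $\tilde P$ be the successor frequencies in this block.
4. Open a test with reference $\tilde P$ and tolerance $\delta_i$.
5. *Main block.* Find the least integer $t\in[\sqrt\Lambda,u\Lambda]$ such that some $\xi\in\Xi_b$ has $\tilde\Omega\big(\xi,(1+1/b)\Lambda/t\big)\le\varepsilon$. If there is one, run that plan for $t$ steps.

**Choice of $\delta_i$.** Round $i$ tries the guess that $H(\varepsilon)$ is at most $2^i$. By Lemma 2, the first successful guess lies near $i=0$ or near $i=i_0$. We spend most of the tolerance there, and this makes the guarantee uniform in $\varepsilon$.

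**The anytime variant.** This variant has no input $\varepsilon$ and never stops. It runs rounds $i\ge1$ with $\delta_i=\delta/(2i\lceil\log_2(i+1)\rceil^2)$. Its main block has $t=\lfloor u\Lambda\rfloor$ steps and uses a plan in $\Xi_b$ that minimizes $\tilde\Omega(\xi,\Lambda/t)$.

For rational $p,\varepsilon,\delta$, all constraints become algebraic after exponentiation, and $v$ is semialgebraic. The optimization problems in both algorithms can therefore be solved in the first-order theory of the reals.

**Theorem 1.** Algorithm 1 is $\delta$-sound and takes finitely many steps in expectation. For every admissible game, the following hold as $\delta\to0$, uniformly over all $\varepsilon\in(0,1)$ with $H(\varepsilon)>0$.

(a) Algorithm 1 satisfies
$$\mathbb E[T_\varepsilon]\le(1+o(1))\,H(\varepsilon)\ln(1/\delta).$$

(b) For every $\eta\in(0,1)$, uniformly over all $\delta$-sound algorithms,
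$$\Pr\big[T_\varepsilon\le(1-\eta)H(\varepsilon)\ln(1/\delta)\big]\to0.$$
In particular, each of them has $\mathbb E[T_\varepsilon]\ge(1-o(1))H(\varepsilon)\ln(1/\delta)$.

If $H(\varepsilon)=0$, Algorithm 1 takes $o(\ln(1/\delta))$ steps in expectation.

**Theorem 2.** Fix $\delta\in(0,1)$ and let $t_c(\varepsilon)=c\,\varepsilon^{-2}\ln\ln(1/\varepsilon)$.

(a) The anytime variant is $\delta$-sound. On every admissible game and for every $c>C$, it satisfies $\Pr[T_\varepsilon\le t_c(\varepsilon)]\to1$ as $\varepsilon\to0$.

(b) Fix any $\delta$-sound algorithm and any game graph with owners and goals. For Lebesgue-almost every $P$ in the polytope of admissible transition functions on this graph, and for every $c<C$,
$$\liminf_{\varepsilon\to0}\Pr[T_\varepsilon\le t_c(\varepsilon)]\le\delta.$$

### 3.5 Grey box input and concurrent games

In the grey box setting of [AKW19], the algorithm also knows the number of successors of each pair. We then forbid leaks at pairs whose successors have all been seen. Lemmas 1 and 2 and both theorems hold with the same proofs, with $\mathcal Q$ replaced by its leak-free part. By (7) below, $C$ depends only on the completions near $P$, and these have no leaks. So if $C>0$, the ratio of black box to grey box hardness tends to $1$ as $\varepsilon\to0$.

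For a fixed $\varepsilon$, the proof of Theorem 1 does not need Lemma 2. It uses only (1) and the fact that $v$ is continuous and semialgebraic. These also hold for concurrent reachability games, with joint moves as actions; continuity on a fixed graph is proved in [Cha12]. Theorem 1 therefore holds for concurrent games at each fixed $\varepsilon$.

## 4 Analytical evaluation

Let $S_?=\{s:0<V(s)<1\}$. If $V^{\sigma,\tau}=V$ in all states, the play under $\sigma,\tau$ leaves $S_?$ almost surely. Let $d_{\sigma,\tau}(z)$ be the expected number of times $z$ is played until then, starting in $s_0$. For an optimal $\sigma$, let $\mathcal D(\sigma)$ be the convex hull of the vectors $d_{\sigma,\tau}$ over the best responses $\tau$. Define $\mathcal D(\tau)$ symmetrically. Finally, let $\mathrm{Var}(z)$ be the variance of $V$ under $P(z)$, and put
$$|d|_w^2=\sum_z d(z)^2\,\mathrm{Var}(z)/w(z).$$

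If $V(s_0)=1$, call a set $X\subseteq Z$ a *cut* if adding leaks to $\bot$ at the pairs in $X$ changes the value. If $V(s_0)=0$, use leaks to $\top$ instead.

**Theorem 3.** (a) Let $0<V(s_0)<1$ and $P>p$ on $E$. Then
$$C=2\inf_{w\in W_+}\Big(\max_{\sigma\text{ optimal}}\ \min_{d\in\mathcal D(\sigma)}|d|_w+\max_{\tau\text{ optimal}}\ \min_{d\in\mathcal D(\tau)}|d|_w\Big)^2>0,$$
and the objective is convex in $w$. Suppose in addition that every $s\in S_?$ has only one action whose expected successor value is $V(s)$. Then $C\le8L\,V(s_0)(1-V(s_0))$, where $L$ is the expected time in $S_?$ under optimal play.

(b) Let $V(s_0)\in\{0,1\}$ and $(1-p)P\ge p$ on $E$. Then, for all sufficiently small $\varepsilon$,
$$\frac1{H(\varepsilon)}=\ln\frac1{1-p}\cdot\max_{w\in W}\ \min_{X\text{ a cut}}\ \sum_{z\in X}w(z).$$

In (a), $C$ does not depend on $p$. The bound $8L\,V(s_0)(1-V(s_0))$ is the constant of plain Monte Carlo estimation when both optimal strategies and the states of value $0$ and $1$ are supplied in advance. In a game without ties, our algorithm is thus asymptotically at least as fast as that informed method.

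*Example 2.* Consider $G_{k,q}$ with $p$ below all its probabilities. An action that is always chosen has $d=1/(2q)$ and $\mathrm{Var}=q/2$. Equal weights on the $k$ actions are best, and the two terms in (a) are $\sqrt{k/(8q)}$ and $\sqrt{1/(8q)}$. Hence $C=(\sqrt k+1)^2/(4q)$. The upper bound must check every action, while the lower bound can pool their samples. In comparison, the black box update of [AKW19] needs every action's probabilities to accuracy of order $q\varepsilon$, which gives a constant of order $k/q^2$. ◁

*Example 3.* Let $s_0$ move uniformly to one of $k$ states, each of which tosses a fair coin between a goal and a sink, and let $p$ be small. The best weights give each coin $1/(2k)$, so $C=4$ for every $k$. With a separate Hoeffding interval for each coin the widths are averaged, and the constant is $4k$. ◁

## 5 Conclusion

The number of steps needed for black box SMC of reachability is $H(\varepsilon)\ln(1/\delta)$ to first order, on every game and at every precision, and one algorithm attains it throughout. Two questions remain. Our lower-order terms come from uniform exploration and can be exponential in the number of states, so guided pilot blocks would be of interest. We also do not know how closely $H$ can be approached with only polynomial computation between steps.

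## Appendix

## A Proofs

Below, $K$ denotes constants that depend only on $G$ and $p$ and may change between occurrences. We write $|\cdot|$ for the maximum norm, and inequalities between vectors are entrywise.

For a block of $t$ steps, let $N(z)=\sum_sN(z,s)$ and $M(z,s)=N(z,s)-N(z)P(z,s)$. As a weight vector, $N$ means $(N(z))_z$. Under any sampling rule, $M(z,s)$ is a martingale with increments bounded by $1$. Chebyshev's inequality gives
$$\Pr\big[|M|>y\sqrt t\big]\le K/y^2.\tag{2}$$
If $Q\ge p/2$ on $E$, the log-likelihood ratio of the block is
$$\ell(Q):=\sum_{E}N(z,s)\ln\frac{P(z,s)}{Q(z,s)}=D_N(Q)+\sum_E M(z,s)\ln\frac{P(z,s)}{Q(z,s)}.\tag{3}$$
For such $Q$, Pinsker's inequality gives, on $E$,
$$\Big|\ln\frac{P(z,s)}{Q(z,s)}\Big|\le K\,|P(z,s)-Q(z,s)|\le K\sqrt{\mathrm{KL}(P(z)\|Q(z))}.\tag{4}$$
We also use the following immediate fact: if $w\le\lambda w'$, then $\Omega(w',x/\lambda)\le\Omega(w,x)$.

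### A.1 Proof of Lemma 1

For a single test, the product of $\tilde P(z,s)/P(z,s)$ over the steps since its opening is a non-negative supermartingale starting at $1$. By Ville's inequality, it ever exceeds $1/\delta'$ with probability at most $\delta'$. The completions $P_F^\top$ and $P_F^\bot$ agree with $P$ on all observed transitions. So, with probability at least $1-\delta$, both pass all tests at all times. The claim follows from (1). ∎

### A.2 Properties of plans

**Lemma 3.** Let $b\ge2$ and $\xi\in\Xi_b$.

1. We have $w^\xi\in W$ and $w^\xi\ge b^{-K}$.
2. Replacing $P$ by $\tilde P$ changes $w^\xi$ by at most $Kb|\tilde P-P|$.
3. Running $\xi$ for $t$ steps gives $\mathbb E\,|N-tw^\xi|^2\le Kb^2t$.
4. For every $\eta>0$ there is a neighbourhood of $W$ such that, for all large $b$, each $w$ in it satisfies $w\le(1+\eta)w^\xi$ for some $\xi\in\Xi_b$.

*Proof.* Let $R$ be the transition matrix of the sequence of states in which the plan acts. Every row has $R(s,s_0)\ge1/b$. Hence $\|yR\|_1\le(1-1/b)\|y\|_1$ for every $y$ with sum zero, and so
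$$\|y\|_1\le b\,\|y-yR\|_1.\tag{5}$$
In particular, $R$ has a unique stationary distribution $\mu$, and $w^\xi(s,a)=\mu(s)\pi(s,a)$.

(1) For $s\ne s_0$, stationarity reads $\mu(s)=g(s)\sum_zw^\xi(z)P(z,s)$, so $w^\xi\in W$. The lower bound follows from $\mu(s_0)\ge1/b$ by following a simple path from $s_0$.

(2) Apply (5) to $y=\tilde\mu-\mu$, for which $y-yR=\tilde\mu(\tilde R-R)$. The same argument shows that $w^\xi$ is continuous in $\xi$.

(3) Let $\nu(s)=\sum_aN(s,a)$. Each $N(s,a)-\nu(s)\pi(s,a)$ is a martingale with increments bounded by $1$. So is each entry of $\nu-\nu R$, up to a boundary term of size at most $1$. Apply (5) to $y=\nu-t\mu$, for which $y-yR=\nu-\nu R$.

(4) Let $w\in W$, let $w^\circ$ belong to the uniform plan, and put $w'=(w+\eta w^\circ)/(1+\eta)$. This vector is positive and satisfies all flow inequalities strictly. Define a plan $\xi$ by
$$\pi(s,a)=\frac{w'(s,a)}{\sum_{a'}w'(s,a')},\qquad g(s)=\frac{\sum_aw'(s,a)}{\sum_zw'(z)P(z,s)}\in(0,1).$$
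Then $w^\xi=w'$, so $w<(1+\eta)w^\xi$ in every entry. This persists in a neighbourhood of $(w,\xi)$, and every neighbourhood of $\xi$ meets $\Xi_b$ for all large $b$. Compactness of $W$ finishes the proof. ∎

### A.3 Proof of Lemma 2

Let $\Gamma$ be the cone of all $h\in\mathbb R^E$ with $\sum_sh(z,s)=0$ for each $z$, and with $h(z,s)\ge0$ whenever $P(z,s)=p$. Near $P$, the set $\mathcal Q$ coincides with $P+\Gamma$. Write $(hV)(z)=\sum_sh(z,s)V(s)$.

Let $Q=P+h$ be close to $P$. The finitely many functions $V_Q^{\sigma,\tau}(s)$ are continuous in $Q$. Hence a strategy that is optimal in $Q$ is optimal in $P$, and a best response in $Q$ is a best response in $P$. In computing $v(Q)$, in either order of max and min, we may therefore restrict the first player to optimal strategies of $P$ and the second to best responses in $P$.

Every remaining pair $\sigma,\tau$ has $V^{\sigma,\tau}=V$. The states where $V_Q^{\sigma,\tau}$ is $0$ or $1$ depend only on the graph. Subtracting the linear equations for $P$ and $Q$ on $S_?$ gives the standard perturbation identity
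$$V_Q^{\sigma,\tau}(s_0)-V(s_0)=\langle d^Q_{\sigma,\tau},hV\rangle.\tag{6}$$
Here $d^Q_{\sigma,\tau}$ counts visits under $Q$. It has the same support as $d_{\sigma,\tau}$ and differs from it by $O(|h|)$. Consequently $v(P+h)=v(P)+v'(h)+O(|h|^2)$, where
$$v'(h)=\max_{\sigma\text{ optimal}}\ \min_{d\in\mathcal D(\sigma)}\langle d,hV\rangle=\min_{\tau\text{ optimal}}\ \max_{d\in\mathcal D(\tau)}\langle d,hV\rangle.$$
The two expressions agree because both are positively homogeneous and give the same expansion.

For $w>0$, define
$$\|h\|_w^2=\sum_Ew(z)\frac{h(z,s)^2}{P(z,s)},\qquad\rho^\pm(w)=\max\{\pm v'(h):h\in\Gamma,\ \|h\|_w\le1\}.$$
Let $\rho=\rho^++\rho^-$ and $\rho_*=\inf_{W_+}\rho$.

**Lemma 4.**

1. The function $\rho$ is convex, and $w\le\lambda w'$ implies $\rho(w')\le\sqrt\lambda\,\rho(w)$.
2. For $w\in W_+$ with least entry $w_{\min}$, we have $|\Omega(w,x)-\rho(w)\sqrt{2x}|\le Kx/w_{\min}$.
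3. If $\rho_*=0$, then $v$ is constant on a neighbourhood of $P$ in $\mathcal Q$.

*Proof.* (1) Unless $\rho^+$ vanishes identically,
$$\rho^+(w)^{-2}=\inf\{\|h\|_w^2:h\in\Gamma,\ v'(h)\ge1\}.$$
This is an infimum of linear functions of $w$, hence concave, and so $\rho^+$ is convex. The same holds for $\rho^-$. The second claim follows from $\|h\|_w^2\le\lambda\|h\|_{w'}^2$.

(2) Put $y=\sqrt{x/w_{\min}}$. As $\rho(w)\sqrt{2x}\le Ky$ and $\Omega\le1$, we may assume that $y$ is small. Each of the conditions $D_w(Q)\le x$ and $\|Q-P\|_w\le2\sqrt x$ implies $|Q-P|\le2y$. In that range, Taylor expansion gives $D_w(P+h)=\frac12\|h\|_w^2(1+O(y))$. So the set $\{Q\in\mathcal Q:D_w(Q)\le x\}$ lies between the two sets
$$\{P+h:h\in\Gamma,\ \|h\|_w\le(1\pm Ky)\sqrt{2x}\}.$$
On each of them the spread of $v$ is $\rho(w)\sqrt{2x}+O(y^2)$.

(3) Since $\rho(w)\ge\rho(1,\dots,1)$, the assumption means that $v'=0$ on $\Gamma$. Call $z$ *raisable* if $(hV)(z)>0$ for some $h\in\Gamma$. The cone $\Gamma$ is a product over the pairs. Hence some $h^*\in\Gamma$ has $h^*V$ positive at all raisable pairs and zero elsewhere. As $v'(h^*)=0$, there is an optimal $\tau$ such that every $d\in\mathcal D(\tau)$ vanishes on the raisable pairs. Applying (6) to this $\tau$ and its best responses gives $v(Q)\le v(P)$ for all $Q\in\mathcal Q$ near $P$. The reverse inequality is symmetric. ∎

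We now prove Lemma 2, with
$$C=2\rho_*^2.\tag{7}$$
If $\rho_*=0$, Lemma 4(3) gives $\Omega(w^\circ,x)=0$ for some $x>0$, so $H$ is bounded.

Let $\rho_*>0$. For each $w\in W_+$, Lemma 4(2) gives $\limsup\varepsilon^2H(\varepsilon)\le2\rho(w)^2$. For the converse, fix $\eta$ and a corresponding $b$ from Lemma 3(4). If $\Omega(w,1/u)\le\varepsilon$, then $\Omega(w^\xi,1/((1+\eta)u))\le\varepsilon$ for some $\xi$ in the finite set $\Xi_b$. By Lemma 4(2) and monotonicity of $\Omega$ in $x$, this forces $(1+\eta)u\ge(2\rho_*^2-o(1))/\varepsilon^2$ as $\varepsilon\to0$. Let $\eta\to0$. ∎

### A.4 Analysis of one round

Consider a round of either algorithm, with parameters $u,\Lambda,b$. In this subsection, limits refer to $\Lambda\to\infty$ and are uniform in $u\ge1$ and in the earlier history. Put $\kappa=\Lambda^{-1/10}$ and $e=|\tilde P-P|$. Call the reference *accurate* if the pilot block played every pair of $G$ and $e^2\le\Lambda^{-1/4}/u$. For large $\Lambda$, accuracy implies $F=E$ and $\tilde P\ge p/2$ on $E$.

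**Lemma 5 (Prediction).** The reference is accurate with probability $1-o(1)$. If it is accurate and $\Lambda$ is large, then for all $\xi\in\Xi_b$ and $x\ge1/u$,
$$\Omega(w^\xi,(1-\kappa)x)\le\tilde\Omega(\xi,x)\le\Omega(w^\xi,(1+\kappa)x).$$

*Proof.* Let $n\ge u\sqrt\Lambda$ be the length of the pilot block. By Lemma 3(3) and (2), with probability $1-o(1)$ we have $N\ge nw^\circ/2$ and $|M|\le\frac12w^\circ_{\min}\Lambda^{1/8}\sqrt n$. Then $e^2\le\Lambda^{1/4}/n\le\Lambda^{-1/4}/u$.

For $Q\in\mathcal Q$ and each pair, whose name we omit,
$$\mathrm{KL}(\tilde P\|Q)-\mathrm{KL}(P\|Q)=\mathrm{KL}(\tilde P\|P)+\sum_s(\tilde P(s)-P(s))\ln\frac{P(s)}{Q(s)}.$$
By (4) and accuracy, the absolute value of the right side is at most
$$Ke^2+Ke\sqrt{\mathrm{KL}(P\|Q)}\le K\Lambda^{-1/8}\big(\mathrm{KL}(P\|Q)+x\big).$$
By Lemma 3(1, 2), the frequencies computed from $\tilde P$ are within a factor $1\pm b^K\Lambda^{-1/8}$ of $w^\xi$. The divergence used in $\tilde\Omega$ therefore differs from $D_{w^\xi}(Q)$ by at most $b^K\Lambda^{-1/8}(D_{w^\xi}(Q)+x)$. Since $b=O(\ln\Lambda)$, the factor $b^K\Lambda^{-1/8}$ is eventually below $\kappa/4$. The three sets of completions in the claim are then nested. ∎

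**Lemma 6 (Power of the test).** Fix $A\ge1$. Suppose a test has an accurate reference and is inspected after $t\le Au\Lambda$ steps, where $t$ is determined at its opening. With probability $1-o(1)$ the following holds: if $N\ge tb^{-A}$, then every passing completion satisfies $D_N(Q)\le(1+\kappa)\Lambda$.

*Proof.* By (2), we may assume $|M|\le\Lambda^{1/8}\sqrt t$. By (3) and (4),
$$\ell(\tilde P)\le Kte^2+K|M|e=O(\Lambda^{3/4}).$$
For $Q\in\mathcal Q$, each pair has $\mathrm{KL}(P(z)\|Q(z))\le b^AD_N(Q)/t$. Hence (3) and (4) also give, for large $\Lambda$,
$$\ell(Q)\ge D_N(Q)-\Lambda^{1/4}\sqrt{D_N(Q)}.$$
Passing means $\ell(Q)\le\Lambda+\ell(\tilde P)$. Solving the quadratic inequality yields $D_N(Q)\le\Lambda+O(\Lambda^{3/4})$. ∎

### A.5 Proof of Theorem 1

Soundness follows from Lemma 1, since $\sum_i\delta_i\le\delta(2+3)/5$. Write $H=H(\varepsilon)$, $\Lambda_*=\ln(1/\delta)$ and $\Lambda_i=\ln(1/\delta_i)\ge\Lambda_*$.

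**Part (a).** Fix $\eta\in(0,1/3]$. Consider a round with large $\Lambda$ and an accurate reference. We make three observations, all uniform in $\varepsilon$.

*A main block is run only if $u\ge H$.* Let $x=(1+1/b)\Lambda/t$ for the chosen $t$ and $\xi$. As $\kappa=o(1/b)$, we have $(1-\kappa)x\ge1/u$. Lemma 5 gives
$$\Omega(w^\xi,(1-\kappa)x)\le\varepsilon,\tag{8}$$
and so $H\le u$.

*A main block ends the algorithm with probability $1-o(1)$.* Since $t\ge\sqrt\Lambda$, Lemma 3(1, 3) gives $N\ge(1-\kappa)tw^\xi$ except with probability $b^K/(\kappa^2t)=o(1)$. By Lemma 6, with probability $1-o(1)$ every passing completion has
$$D_{w^\xi}(Q)\le\frac{(1+\kappa)\Lambda}{(1-\kappa)t}\le(1-\kappa)x.$$
By (8), the announced width is then at most $\varepsilon$.

*A main block has at most $t^\circ=\lfloor(1+3\eta)H\Lambda+\sqrt\Lambda\rfloor+1$ steps, and it is run if $u\ge2(H+1)$.* For every $H'>H$, Lemma 3(4) provides $\xi\in\Xi_b$ with $\Omega(w^\xi,1/((1+\eta)H'))\le\varepsilon$. For large $\Lambda$ we have $(1+\eta)(1+\kappa)(1+1/b)\le1+3\eta$. By Lemma 5, $t^\circ$ therefore satisfies the condition of line 5 whenever $t^\circ\le u\Lambda$. This is the case if $u\ge2(H+1)$. If $t^\circ>u\Lambda$, the bound on the length is immediate.

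Call a round *good* if its reference is accurate and its main block, if there is one, ends the algorithm. Given the past, each round is good with probability at least $1-q$, where $q\to0$ as $\delta\to0$.

Let $i^*$ be least with $2^{i^*}\ge2(H+1)$. By Lemma 2, either $i^*\le K$ for all $\varepsilon$, or $|i^*-i_0|\le K$ for all $\varepsilon$. In both cases,
$$\Lambda_i\le\Lambda_*+K+|i-i^*|.$$
We split the expected number of steps into four parts.

- The pilot blocks of rounds $i\le i^*$ take $O((H+1)\sqrt{\Lambda_*})$ steps.
- At most one good round $i\le i^*$ has a main block. It has $2^i\ge\max(H,1)$, so $i\ge i^*-3$. Its main block takes at most $(1+3\eta)H\Lambda_*+o((H+1)\Lambda_*)$ steps.
- The main blocks of the other rounds $i\le i^*$ contribute at most $q\sum_{i\le i^*}2^i\Lambda_i=o((H+1)\Lambda_*)$.
- Round $i^*+j$ is reached with probability at most $q^j$ and has at most $3\cdot2^{i^*+j}\Lambda_{i^*+j}$ steps. The sum over $j\ge1$ is $o((H+1)\Lambda_*)$.

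As $\eta$ was arbitrary, $\mathbb E[T_\varepsilon]\le H\Lambda_*+o((H+1)\Lambda_*)$. This proves the claim for $H=0$. It also proves (a), because $H>0$ implies $H\ge1/\ln(1/p)$.

For any fixed $\delta$ and $\varepsilon$ we have $\Lambda_i\to\infty$. The conditional probability of surviving round $i$ thus tends to $0$, while the round has $O(i2^i)$ steps. So the expected number of steps is always finite.

**Part (b).** Choose $a>0$ with $(1+a)^2(1-\eta)\le1-2a$. Apply Lemma 3(4) with $a$ in place of $\eta$, and fix $b$. For each $\xi\in\Xi_b$, the definition of $H$ gives $\Omega(w^\xi,(1+a)/H)>\varepsilon$. So there are $Q_\xi,Q'_\xi\in\mathcal Q$ whose values differ by more than $\varepsilon$ and which both satisfy $D_{w^\xi}\le(1+a)/H$.

Run any $\delta$-sound algorithm for $t=\lfloor(1-\eta)H\Lambda_*\rfloor$ steps, adding arbitrary steps if it stops earlier. By (2), with probability $1-o(1)$ we have $|M|\le\Lambda_*^{1/4}\sqrt t$. This is $o(t)$, because $H$ is bounded below. For $s\ne s_0$,
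$$\sum_aN(s,a)\le\sum_zN(z,s)=\sum_zN(z)P(z,s)+\sum_zM(z,s).$$
So $N/t$ satisfies the inequalities of $W$ up to $o(1)$. By compactness it lies in the neighbourhood from Lemma 3(4), and hence $N\le(1+a)tw^\xi$ for some $\xi$.

For $Q\in\{Q_\xi,Q'_\xi\}$, each pair has $\mathrm{KL}(P(z)\|Q(z))=O(1/H)$. By (3) and (4),
$$\ell(Q)\le(1+a)^2(1-\eta)\Lambda_*+O(\Lambda_*^{3/4})\le(1-a)\Lambda_*.$$
An interval of width at most $\varepsilon$ misses the value of one of these two games.

For a fixed $Q$, consider the event that $\ell(Q)\le(1-a)\Lambda_*$ and an interval missing $v(Q)$ is announced within $t$ steps. Its probability under $Q$ is at most $\delta$, since $Q$ is admissible. The likelihood ratio of a history, including the algorithm's own random choices, is $\exp\ell(Q)$. So its probability under $P$ is at most $\delta\exp((1-a)\Lambda_*)=\delta^a$. Summing over the chosen games gives
$$\Pr[T_\varepsilon\le t]\le o(1)+2|\Xi_b|\,\delta^a.$$
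Neither term depends on $\varepsilon$ or on the algorithm. ∎

### A.6 Proof of Theorem 2

**Part (a).** Grouping the indices by $k=\lceil\log_2(i+1)\rceil$ gives $\sum_i\delta_i\le\frac\delta2\sum_kk^{-2}<\delta$. Soundness follows from Lemma 1.

The lengths of all blocks are deterministic. Fix a large integer $r$, let $n\to\infty$, and let $i$ be the round containing step $n$. Rounds $i-r,\dots,i$ have $\Lambda=(1+o(1))\ln\ln n$. With probability $1-o(1)$, the references formed in them are accurate.

In such a round, the argument $x=\Lambda/\lfloor u\Lambda\rfloor$ satisfies $x\ge1/u$ and $b^K\sqrt x\to0$. Lemmas 4(2) and 5 give, uniformly over $\Xi_b$,
$$\tilde\Omega(\xi,x)/\sqrt{2x}=(1+o(1))\rho(w^\xi)+o(1).$$
By Lemmas 3(4) and 4(1), $\min_{\xi\in\Xi_b}\rho(w^\xi)\to\rho_*$. So each chosen plan has $\rho(w^\xi)\le\rho_*+o(1)$.

Inspect the test of round $i-r$ at step $n$. Earlier rounds take $O(2^{-r}n)$ steps, and pilot blocks take $o(n)$ steps. Disregard the unfinished main block if it has fewer than $2^{-r}n$ steps. Apply Lemma 3(3) to the at most $r+1$ remaining main blocks. With probability $1-o(1)$, this gives
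$$N\ge(1-O(2^{-r})-o(1))\,n\bar w,$$
where $\bar w$ is a convex combination of the frequencies of the chosen plans. We have $\bar w\ge b^{-K}$, and convexity gives $\rho(\bar w)\le\rho_*+o(1)$.

Lemma 6 applies with a constant $A$ depending on $r$ and $G$. It shows that every passing completion has
$$D_{\bar w}(Q)\le(1+O(2^{-r})+o(1))\frac{\ln\ln n}{n}.$$
Take $c'\in(C,c)$ and $r$ large enough. By Lemma 4(2) and (7), the width at step $n$ is at most $\sqrt{c'\ln\ln n/n}$ with probability $1-o(1)$. For $n=\lfloor t_c(\varepsilon)\rfloor$ and small $\varepsilon$, this is below $\varepsilon$.

**Part (b).** Let $\mathcal P$ be the polytope in the statement, with Lebesgue measure on its affine hull. If it is a point, then $C=0$ and there is nothing to prove. Otherwise, note that $v$ is a max-min of finitely many rational functions on $\mathcal P$. So almost every $P$ is *regular*: it lies in the relative interior, and $v$ is smooth near it. At such a point $\Gamma$ is the linear space parallel to $\mathcal P$, and $v'$ is linear.

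Fix a regular $P$ and a rational $c$ with $0<c<C$. We find a neighbourhood $U$ of $P$ in which the claim for $c$ holds almost everywhere. This suffices, since for each rational $c$ countably many such neighbourhoods cover all regular points with $C>c$.

Choose $a\in(0,1/2)$ with $(1+a)^3c/C\le1-2a$, and choose $b$ as in the proof of Theorem 1(b). For each $\xi\in\Xi_b$ we have $\rho^+(w^\xi)\ge\rho_*/2$. So there is $h_\xi\in\Gamma$ with
$$v'(h_\xi)=\frac{1+a}2,\qquad\frac12\|h_\xi\|_{w^\xi}^2\le\frac{(1+a)^2}C.$$
Put $\Lambda=\ln\ln(1/\varepsilon)$ and $t=\lfloor t_c(\varepsilon)\rfloor$. For a sufficiently small $U$, the following hold uniformly over $P'\in U$ as $\varepsilon\to0$.

- The games $P'\pm\varepsilon h_\xi$ lie in $\mathcal P$. Their values differ by at least $(1+a/2)\varepsilon$, and both are within $B\varepsilon$ of $v(P')$, for a constant $B$.
- With probability $1-o(1)$ under $P'$, there is a $\xi$ for which the log-likelihood ratios of $P'$ against both games, over the first $t$ steps, are at most $(1-a)\Lambda$.

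For the second item, argue as in Theorem 1(b). The vector $N/t$ satisfies the inequalities of $W$ up to $O(|P'-P|)+o(1)$, so $N\le(1+a)tw^\xi$ for some $\xi$. By (3) and Taylor expansion, each ratio is at most
$$\tfrac12\varepsilon^2\|h_\xi\|_N^2\,\big(1+O(|P'-P|+\varepsilon)\big)+O(\Lambda^{3/4}),$$
and $\frac12\varepsilon^2\|h_\xi\|_N^2\le(1-2a)\Lambda$.

Now let $\varepsilon_j=\theta^j$, where $0<(B+1)\theta<a/4$, and consider only large $j$. Let $J_j$ be the intersection of $[0,1]$ with all intervals announced within $t_c(\varepsilon_j)$ steps. Let $A_j(y)$ be the event that $J_j$ is non-empty and all its points have distance between $a\varepsilon_j/4$ and $(B+1)\varepsilon_j$ from $y$. The sets $J_j$ are nested and these ranges of distances are disjoint. Hence, for each $y$, the events $A_j(y)$ are pairwise disjoint.

Say that scale $j$ *succeeds* under $P'$ if $J_j$ contains $v(P')$ and has width at most $\varepsilon_j$. By the first item, success implies, for each $\xi$, that $A_j(v(Q))$ holds for one of the games $Q=P'\pm\varepsilon_jh_\xi$.

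Suppose there are a set $Y\subseteq U$ of positive measure and numbers $\beta>0$ and $j_0$ such that, under every $P'\in Y$, each scale $j\ge j_0$ succeeds with probability at least $\beta$. At scale $j$ we have $\Lambda=\ln j+O(1)$. By the second item and a change of measure, there is $\beta'>0$ such that, for all $P'\in Y$ and all large $j$,
$$\sum_{\xi\in\Xi_b}\ \sum_{Q=P'\pm\varepsilon_jh_\xi}\Pr\nolimits_Q\big[A_j(v(Q))\big]\ge\beta'j^{-(1-a)}.$$
Integrating over $Y$ and using translation invariance gives
$$2|\Xi_b|\int_{\mathcal P}\Pr\nolimits_Q\big[A_j(v(Q))\big]\,dQ\ge\beta'\,\mathrm{vol}(Y)\,j^{-(1-a)}.$$
By disjointness, the left sides sum over $j$ to at most $2|\Xi_b|\,\mathrm{vol}(\mathcal P)$. The right sides have a divergent sum, a contradiction.

So, for almost every $P'\in U$, the probability of success has limit inferior $0$. By soundness, $\Pr[T_{\varepsilon_j}\le t_c(\varepsilon_j)]$ exceeds that probability by at most $\delta$. ∎

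### A.7 Proof of Theorem 3

**Part (a).** Here $\Gamma$ is the space of all $h\in\mathbb R^E$ with zero row sums. By the Cauchy–Schwarz inequality,
$$\max_{h\in\Gamma,\ \|h\|_w\le1}\langle d,hV\rangle=|d|_w.$$
The maximum is attained when $h(z,s)$ is proportional to $d(z)P(z,s)\big(V(s)-\sum_{s'}P(z,s')V(s')\big)/w(z)$.

For each optimal $\sigma$, apply the minimax theorem to this ball and the polytope $\mathcal D(\sigma)$. The first expression for $v'$ then gives $\rho^+(w)=\max_\sigma\min_{d\in\mathcal D(\sigma)}|d|_w$. The second expression gives $\rho^-(w)=\max_\tau\min_{d\in\mathcal D(\tau)}|d|_w$ in the same way. The formula and its convexity follow from (7) and Lemma 4(1).

If $V^{\sigma,\tau}=V$, the value of the current state is a martingale until the play leaves $S_?$, and it ends in $\{0,1\}$. Adding the variances of its increments gives
$$\sum_zd(z)\mathrm{Var}(z)=V(s_0)(1-V(s_0))$$
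for $d=d_{\sigma,\tau}$, and hence for all convex combinations. By Cauchy–Schwarz, the left side is at most $|d|_w/2$. Thus $C>0$.

Without ties there is only one vector $d$, its entries sum to $L$, and $d/L\in W$. Approximating $d/L$ from $W_+$ gives
$$C\le8L\sum_zd(z)\mathrm{Var}(z)=8L\,V(s_0)(1-V(s_0)).$$

**Part (b).** Let $V(s_0)=1$; the other case is symmetric. Whether $v(Q)=1$ depends only on the graph of $Q$. By compactness, the completions with $v(Q)\ne1$ have values bounded away from $1$. So, for small $\varepsilon$, we have $\Omega(w,x)\le\varepsilon$ exactly when all these completions satisfy $D_w(Q)>x$.

If $v(Q)\ne1$, the set $X$ of pairs at which $Q$ leaks is a cut, since redirecting leaks to $\bot$ cannot raise the value. At each such pair, $Q$ gives mass at most $1-p$ to the true successors. Jensen's inequality gives $\mathrm{KL}(P(z)\|Q(z))\ge\ln\frac1{1-p}$.

Conversely, let $X$ be a cut. At the pairs in $X$, scale $P$ by $1-p$ and add a leak of mass $p$ to $\bot$. This is a completion by the assumption on $p$, and it attains equality at each of these pairs. Hence
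$$\min_{Q\in\mathcal Q,\ v(Q)\ne1}D_w(Q)=\ln\frac1{1-p}\cdot\min_{X\text{ a cut}}\sum_{z\in X}w(z).$$
Taking the supremum over $W_+$, which is dense in $W$, proves the formula. ∎
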